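\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round,authoryear]{natbib}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{ex}{Example}[section]
\newtheorem{ass}{Assumption}
\numberwithin{equation}{section}
\DeclareMathOperator{\diag}{diag}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A Short Proof of the Strong Consistency of Spectral Clustering\\ for Stochastic Block Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we give a short proof of the row-wise bound of Su, Wang and Zhang for the leading eigenvectors of the regularized graph Laplacian in degree-corrected stochastic block models (SBMs), and of the strong consistency of spectral clustering that follows from it. We write the eigenvector equation as a fixed-point equation that is linear in the noise, and truncate each row of the unknown to a small ball around its population value. One leave-one-out comparison then shows that the truncation is never active. No preliminary row-wise bound, iteration or Davis--Kahan theorem is needed. The proof uses fewer assumptions than the original, gives a smaller constant, and covers standard and regularized SBMs as well.
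\end{abstract}

\section{Introduction}\label{sec:intro}

Spectral clustering estimates the communities of a network by applying the K-means algorithm to the rows of an eigenvector matrix of the graph Laplacian. Its usual benchmark is the stochastic block model (SBM) of \citet{HLL83}. Bounds for the eigenvectors in spectral or Frobenius norm show that most nodes are classified correctly; see \citet{RCY11}, \citet{QR13} and \citet{JY16}. Strong consistency asks that all nodes be classified correctly, and so calls for a bound on every row.

\citet{SWZ}, hereafter SWZ, obtain such a bound. Their key result, Theorem 3.5, concerns the regularized Laplacian of a degree-corrected SBM (DC-SBM).\footnote{We number the statements of SWZ as in the arXiv version that includes the online supplement.} It allows degrees of order $\log n$, a growing number of communities, eigenvalues of either sign that may tend to zero, and unbounded degree heterogeneity. Their proof rests on a spectral-norm bound, eight technical lemmas, and an iteration that improves a crude row-wise bound $n$ times. The purpose of this paper is to prove the same theorem by a much shorter argument.

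The standard tool for row-wise bounds is the leave-one-out method; see \citet{ZB18}, \citet{AFWZ20}, and the streamlined account in \citet[Chapter 4]{CCFM21}. For the normalized Laplacian, whose entries are dependent, \citet{DLS21} use it to reach the exact recovery threshold with two symmetric communities. \citet{KW22} use it under severe degree heterogeneity, with a regularizer of the order of the average degree. For matrices with independent entries, other approaches include the Neumann series of \citet{EBW18}, the iterated deletion of rows in \citet{BV23}, and the local laws of \citet{LWW26}, who prove strong consistency for the adjacency matrix of a DC-SBM.

In a sparse graph, the leave-one-out method runs into a circularity. To bound one row of the sample eigenvectors by Bernstein's inequality, one needs a bound on all rows of the leave-one-out eigenvectors, which is a statement of the kind being proved. The usual remedy is to align the two eigenbases, transfer row-wise bounds between them, and close the loop by a self-bounding inequality or an iteration. Random degrees and unequal row norms make this transfer laborious.

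Our proof keeps the idea of leaving out a node, and simplifies the argument in three respects. First, we truncate the eigenvector equation. Every solution, including each leave-one-out solution, then has small rows by definition, and the circularity does not arise. Second, our equation is linear in the noise, including the noise in the degrees. A single sum of independent terms therefore accounts for both the adjacency matrix and its random normalization. Third, the equation selects its own basis. No rotation enters the probabilistic argument, and no eigenvalue or eigenvector of a leave-one-out matrix is ever considered. Beyond elementary facts, we use only the matrix Bernstein inequality, Weyl's inequality and Brouwer's fixed-point theorem.

The ingredients have precedents. Constructing an invariant subspace from a nonlinear matrix equation is classical \citep{S73}, and \citet{DS20} derive deterministic row-wise bounds in this way. \citet{DLS21} also treat the Laplacian through a generalized eigenvalue problem, and \citet{ZB18} combine a contraction with leave-one-out sequences. The closest precedent for the truncation is in ranking: \citet{CGZ22} constrain a maximum likelihood estimator and its leave-one-out versions to an $\ell_\infty$ ball, and show that the constraint on the estimator is inactive. Our contribution is a truncated eigenvector equation for which one comparison yields the whole row-wise bound.

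Section \ref{sec:SC} states the results for DC-SBMs, which include standard SBMs. Section \ref{sec:ext} treats a regularized adjacency matrix and gives the finite-sample theorem behind all the results. Section \ref{sec:strategy} explains its proof, and Section \ref{sec:concl} concludes. Complete proofs are in the appendix.

\textit{Notation.} For a matrix $M$, we write $M_{i\cdot}$ for its $i$-th row, $\|M\|$ for its spectral norm and $\|M\|_F$ for its Frobenius norm. The $i$-th coordinate vector is $e_i$, and $\iota$ is a vector of ones. All model parameters may depend on $n$, except the constants $c_1$ and $C_1$. As in SWZ, a statement holds ``a.s.'' if, with probability one, it holds for all sufficiently large $n$.

\section{Strong consistency of spectral clustering}\label{sec:SC}

\subsection{Basic setup}

The $n$ nodes are partitioned into communities $\cC_1,\dots,\cC_K$ of sizes $n_1,\dots,n_K$, and $g_i$ is the community of node $i$. Let $B$ be a symmetric $K\times K$ matrix, and let $\theta_i>0$ satisfy $\sum_{i\in\cC_k}\theta_i=n_k$ for each $k$. The edge probability matrix $P$ has entries
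\[
P_{ij}=\theta_i\theta_jB_{g_ig_j}\in[0,1],\qquad 1\le i,j\le n.
\]
The adjacency matrix $A$ is symmetric with zero diagonal, and its entries $A_{ij}$, $i<j$, are independent Bernoulli$(P_{ij})$ variables. The standard SBM is the case $\theta_i\equiv1$.

Fix a nonrandom regularizer $\tau\ge0$. Let $d_i=\sum_jP_{ij}$ and $d_i^\tau=d_i+\tau$, and define
\[
D=\diag(A\iota)+\tau I,\quad \cD=\diag(d_1^\tau,\dots,d_n^\tau),\quad
L=D^{-1/2}AD^{-1/2},\quad \cL=\cD^{-1/2}P\cD^{-1/2}.
\]
The last two matrices are $L_\tau'$ and $\cL_\tau'$ in SWZ. Under our assumptions $\cL$ has rank $K$. Write $\cL=U\Sigma U^T$, where $U^TU=I_K$ and $\Sigma$ is diagonal, and put
\[
\sigma=\min_k|\Sigma_{kk}|,\qquad \mu=\min_id_i^\tau,\qquad
\gamma=\Bigl(\frac{\log n}{\mu}\Bigr)^{1/2},\qquad w_i=\|U_{i\cdot}\|.
\]
Note that $\sum_iw_i^2=K$. Also $\sigma\le1$, because $\cL$ is similar to the nonnegative matrix $\cD^{-1}P$, whose row sums are at most one.

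The columns of the $n\times K$ matrix $\hat U$ are orthonormal eigenvectors of $L$ for its $K$ eigenvalues of largest absolute value. We use the same rotation as SWZ, namely $\hat O=O_1O_2^T$, where $O_1\Omega O_2^T$ is a singular value decomposition of $\hat U^TU$.

\subsection{Identification of the communities}

Let $m_k=\sum_lB_{kl}n_l/n$, so that $d_i=n\theta_im_{g_i}$. Let $\theta_i^\tau=\theta_id_i/d_i^\tau$ and $n_k^\tau=\sum_{i\in\cC_k}\theta_i^\tau$.

\begin{ass}\label{ass:id}
The matrix $B_0$ with entries $B_{kl}(m_km_l)^{-1/2}$ is well defined and has rank $K$. Its entries are at most $\rho$, where $\rho\ge1$.
\end{ass}

\begin{lem}\label{lem:id}
If Assumption \ref{ass:id} holds, then $\cL$ has rank $K$, $w_i^2=\theta_i^\tau/n_{g_i}^\tau$, and $U_{i\cdot}=w_iS_{g_i\cdot}$ for an orthogonal $K\times K$ matrix $S$. In addition, $K^{1/2}\sigma\le\rho$.
\end{lem}

The description of $U$ is due to \citet{QR13}. It says that the direction of a row identifies the community of the node.

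\subsection{Uniform bound for the sample eigenvectors}

Let $h=(\max_i\theta_i/\min_i\theta_i)^{1/4}$. The rate in SWZ is
\[
\eta=\frac{\rho\gamma}{\sigma^2}\left[\Bigl(\frac1K+\frac{\log5}{\log n}\Bigr)^{1/2}\rho^{1/2}h+\rho+1\right].
\]

\begin{ass}\label{ass:bal}
The numbers $a_i=Kn_{g_i}^\tau d_i^\tau/(nd_i)$ satisfy
\[
0<c_1\le\liminf_n\min_ia_i\le\limsup_n\max_ia_i\le C_1<\infty.
\]
\end{ass}

\begin{ass}\label{ass:rate}
For all sufficiently large $n$, $K\eta\le10^{-8}C_1^{-1}c_1^{1/2}$.
\end{ass}

Assumptions \ref{ass:id}--\ref{ass:rate} are Assumptions 11, 12 and 13.2 of SWZ. We do not need their Assumptions 13.1 and 13.3. We show in Appendix \ref{app:A} that necessarily $c_1\le1\le C_1$.

\begin{thm}\label{thm:main}
Let $C_0=400(C_1/c_1)^{1/2}$. If Assumptions \ref{ass:id}--\ref{ass:rate} hold, then
\[
\max_i\,(n_{g_i}^\tau/\theta_i^\tau)^{1/2}\,\|\hat U_{i\cdot}\hat O-U_{i\cdot}\|\le C_0\eta\quad a.s.
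\]
If in addition $\theta_i\equiv1$, then also $\max_i(n/K)^{1/2}\|\hat U_{i\cdot}\hat O-U_{i\cdot}\|\le C_0\eta$ a.s.
\end{thm}

The constant in SWZ is $C^*=3528C_1c_1^{-1/2}\ge8C_0$. Hence the first assertion contains their Theorem 3.5, and the second, with $\tau=0$, contains their Theorem 2.2.

\subsection{Strong consistency of the two K-means algorithms}

Given points $\hat\beta_1,\dots,\hat\beta_n$ and $q\in\{1,2\}$, choose centers $\alpha_1,\dots,\alpha_K$ that minimize $\sum_i\min_l\|\hat\beta_i-\alpha_l\|^q$, and assign each point to a nearest center. For $q=2$ this is the K-means algorithm, and for $q=1$ it is the modified K-means algorithm of SWZ. We call the result \emph{exact} if it is the partition $\{\cC_1,\dots,\cC_K\}$. The next lemma is a standard separation argument; compare \citet{LSTAP14}.

\begin{lem}\label{lem:km}
Suppose that $\|\hat\beta_i-\beta_{g_i}\|\le\delta$ for all $i$, and that $\|\beta_k-\beta_l\|>6\delta(n/\min_jn_j)^{1/q}$ for all $k\ne l$. Then the clustering is exact.
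\end{lem}

\begin{cor}\label{cor:sc}
Suppose that Assumptions \ref{ass:id}--\ref{ass:rate} hold. The clustering is exact a.s.\ in each of the following cases.
\begin{enumerate}
\item $\hat\beta_i=\hat U_{i\cdot}/\|\hat U_{i\cdot}\|$, and $24C_0(K/c_1)^{1/q}\eta\le1$ for large $n$.
\item $\theta_i\equiv1$, $\hat\beta_i=(n/K)^{1/2}\hat U_{i\cdot}$, and $24C_0(K/c_1)^{1/q}\eta\le C_1^{-1/2}$ for large $n$.
\end{enumerate}
\end{cor}

Either part of Assumption 14 in SWZ implies $C^*K\eta\le c_1/10$, and either of their Assumptions 5 and 7 implies $C^*K\eta\le c_1C_1^{-1/2}/10$. Since $C_0\le C^*/8$ and $K/c_1\ge1$, Corollary \ref{cor:sc} contains their Corollaries 2.1, 2.2 and 3.1.

\section{Extensions}\label{sec:ext}

\subsection{Regularized adjacency matrices for standard SBMs}

For a standard SBM one may regularize the adjacency matrix as well as the degrees, as in \citet{JY16}. The following result contains Theorems 3.2 and 3.3 of SWZ.

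\begin{thm}\label{thm:reg}
Let $A$ come from a standard SBM. Replace $(A,B,\tau)$ by
\[
(A+\tau n^{-1}\iota\iota^T,\ B+\tau n^{-1}\iota\iota^T,\ 0)
\]
in all the quantities defined in Section \ref{sec:SC}. Then Theorem \ref{thm:main} and Corollary \ref{cor:sc} remain valid.
\end{thm}

\subsection{A finite-sample bound for low-rank models}

The main argument makes no use of the block structure, and it is easiest to read without it.

\begin{ass}\label{ass:gen}
The nonrandom matrix $P$ is symmetric and entrywise nonnegative, has rank $K$, and has no zero row. The matrix $E=A-P$ is symmetric, takes finitely many values, has a nonrandom diagonal, and has all entries in $[-1,1]$. The entries $E_{ij}$, $i<j$, are independent, with $\mathbb EE_{ij}=0$ and $\mathbb EE_{ij}^2\le P_{ij}$.
\end{ass}

The model of Section \ref{sec:SC} satisfies this under Assumption \ref{ass:id}, with $E_{ii}=-P_{ii}$. We keep the notation of the basic setup, and note that $w_i>0$ because $P$ has no zero row. Define
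\[
\kappa=\max_{i,j}\frac{w_j}{w_i},\qquad
\nu=\max\Bigl\{1,\ \max_i\frac1{w_i^2}\sum_j\frac{P_{ij}w_j^2}{d_j^\tau}\Bigr\},\qquad
\eps=\frac{\nu^{1/2}\gamma+\kappa\gamma^2}{\sigma}.
\]

\begin{thm}\label{thm:gen}
Suppose that Assumption \ref{ass:gen} holds, $n\ge3$ and $K^{1/2}\eps\le10^{-3}$. Then, with probability at least $1-6n^{-3}$, the matrix $D$ is positive definite and
\[
\|\hat U_{i\cdot}\hat O-U_{i\cdot}\|\le200\,\eps\,w_i\qquad\text{for all }i.
\]
\end{thm}

Theorem \ref{thm:main} follows because $\eps\le2(C_1/c_1)^{1/2}\eta$ under its assumptions. The rate $\eps$ can be of smaller order than $\eta$.

\begin{ex}
Take a standard SBM with equal community sizes, $\tau=0$ and $B=pI+r\iota\iota^T$, where $p,r>0$. Then $\kappa=\nu=1$, $\mu=n(p+Kr)/K$ and $\sigma=p/(p+Kr)$. By Theorem \ref{thm:gen} and Lemma \ref{lem:km}, K-means is exact a.s.\ when $K^2(p+Kr)\log n/(np^2)$ stays below a small absolute constant. For fixed $p$ and $r$, this asks that $K^3\log n/n$ be small, whereas Assumption \ref{ass:rate} asks that $K^7\log n/n$ be small.
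\end{ex}

\section{Proof strategy}\label{sec:strategy}

This section describes the proof of Theorem \ref{thm:gen}, which is given in full in Appendix \ref{app:B}.

\textbf{The equation.} For a symmetric $n\times n$ matrix $H$, and an $n\times K$ matrix $X$ with $U^TX$ invertible, define
\begin{equation}\label{eq:G}
\begin{gathered}
W_H=\cD^{-1/2}H\cD^{-1/2},\qquad \Delta_H=\cD^{-1}\diag(H\iota),\qquad N(X)=X(U^TX)^{-1},\\
G_H(X)=W_HN(X)\Sigma^{-1}-\Delta_HX.
\end{gathered}
\end{equation}
The equation $X=U+G_E(X)$ is a rearrangement of $(\cL+W_E)X=(I+\Delta_E)X\Lambda$ with $\Lambda=\Sigma U^TX$. It therefore says that $(I+\Delta_E)^{1/2}X$ spans an invariant subspace of $L$. Two features of $G_H$ matter: it is linear in $H$, and its $i$-th row vanishes when the $i$-th row of $H$ does.

\textbf{Truncation.} Let $\Pi$ project the $j$-th row of a matrix onto the ball with center $U_{j\cdot}$ and radius $w_j/(2K^{1/2})$, for every $j$. Let $E^{(i)}$ be $E$ with its $i$-th row and column set to zero. We solve
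\[
X=\Pi\bigl(U+G_E(X)\bigr),\qquad Y=\Pi\bigl(U+G_{E^{(i)}}(Y)\bigr).
\]
By construction $Y$ has small rows, is independent of the edges at node $i$, and satisfies $Y_{i\cdot}=U_{i\cdot}$ exactly.

\textbf{Comparison.} With high probability $G_E$ is $\frac12$-Lipschitz in Frobenius norm. Since $\Pi$ does not increase distances, it follows that
\[
\|X_{i\cdot}-U_{i\cdot}\|\le\|X-Y\|_F\le2\|G_{E-E^{(i)}}(Y)\|_F.
\]
Given $Y$, the matrix on the right is a sum of independent terms, one for each possible edge at node $i$. Bernstein's inequality bounds the right-hand side by $100\eps w_i$, which is less than the radius of the $i$-th ball. So the truncation is inactive, and the same display is the row-wise bound for a true solution. It remains only to pass to an orthonormal basis.

\section{Conclusion}\label{sec:concl}

We have derived the eigenvector bounds and strong consistency results of SWZ from one comparison between two truncated fixed points. Standard, regularized and degree-corrected models are all handled by the same finite-sample theorem. Like the original result, ours reaches the order $\log n$ for the degrees but not the sharp constant for exact recovery, which \citet{DLS21} attain for two symmetric communities.

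\appendix

\section{Proofs of the results in Section \ref{sec:SC}}\label{app:A}

This appendix takes Theorem \ref{thm:gen} as given. Its proof, in Appendix \ref{app:B}, uses nothing from here.

\begin{proof}[\textbf{Proof of Lemma \ref{lem:id}}]
Since $d_i=n\theta_im_{g_i}$, we have $\theta_i^2/d_i^\tau=\theta_i^\tau/(nm_{g_i})$, and so
\[
\cL_{ij}=n^{-1}(\theta_i^\tau\theta_j^\tau)^{1/2}[B_0]_{g_ig_j}.
\]
The $n\times K$ matrix $F$ with entries $F_{ik}=(\theta_i^\tau/n_k^\tau)^{1/2}\mathbf 1\{g_i=k\}$ has orthonormal columns. As $B_0$ is invertible, $\cL$ has the same column space as $F$. Hence $U=FS$ for an orthogonal $S$, which gives the first three claims. Finally, $\sum_i\theta_i^\tau\le n$ yields $K\sigma^2\le\|\cL\|_F^2\le\rho^2$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}}]
We only have to compare $\eps$ with $\eta$. By Lemma \ref{lem:id}, $a_iw_i^2=K\theta_i/n$ and $\sum_{i\in\cC_k}w_i^2=1$. Thus each $Kn_k/n$ is a weighted average of the $a_i$. These $K$ numbers have mean one, so $c_1\le1\le C_1$. For large $n$ we have
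\begin{equation}\label{eq:bal}
c_1/2\le a_i\le2C_1\quad\text{and}\quad n/n_k\le2K/c_1\qquad\text{for all }i,k.
\end{equation}
Put $b=4C_1/c_1$. Then $\kappa\le b^{1/2}h^2$. For $i\in\cC_k$ and any $j$, we have $d_j^\tau\ge\sum_{l\in\cC_k}P_{lj}=n_kP_{ij}/\theta_i$. Therefore
\begin{equation}\label{eq:nu}
\frac1{w_i^2}\sum_j\frac{P_{ij}w_j^2}{d_j^\tau}\le\frac{K\theta_i}{n_kw_i^2}=\frac{na_i}{n_k}\le bK,
\end{equation}
and $\nu\le bK$. On the other hand, $\rho\ge1$ and $\rho/\sigma\ge K^{1/2}$ give
\[
\eta\ge\frac{K^{1/2}\gamma}{\sigma}\bigl(K^{-1/2}h+1\bigr)=\frac{(K^{1/2}+h)\gamma}{\sigma}.
\]
Assumption \ref{ass:rate} implies $b^{1/2}K\eta\le2\cdot10^{-8}$. In particular $h\gamma\le\eta\le1$, so
\[
\eps\le b^{1/2}\,\frac{K^{1/2}\gamma+h^2\gamma^2}{\sigma}\le b^{1/2}\eta
\qquad\text{and}\qquad K^{1/2}\eps\le10^{-3}.
\]
Since $200b^{1/2}=C_0$, Theorem \ref{thm:gen} and the Borel--Cantelli lemma prove the first assertion.

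If $\theta_i\equiv1$, then $w_i^2=1/n_{g_i}$, and \eqref{eq:nu} gives $\nu\le K$. Also $\kappa\gamma\le b^{1/2}\eta\le1$. Hence $\eps\le(K^{1/2}+1)\gamma/\sigma\le\eta$. The second assertion follows from $200(n/K)^{1/2}w_i\le200(2/c_1)^{1/2}\le C_0$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:km}}]
Let $r=\delta(n/\min_jn_j)^{1/q}\ge\delta$. The centers $\beta_1,\dots,\beta_K$ have cost at most $n\delta^q\le n_kr^q$, and hence so do the optimal centers. Each community $\cC_k$ therefore contains a node whose point is within $r$ of an optimal center. That center is within $2r$ of $\beta_k$. The $K$ balls of radius $2r$ around the $\beta_k$ are disjoint, so each contains exactly one of the $K$ optimal centers. The point $\hat\beta_i$ is within $3r$ of the center near $\beta_{g_i}$, and farther than $3r$ from all the others.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor:sc}}]
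By \eqref{eq:bal}, $(n/\min_jn_j)^{1/q}\le2(K/c_1)^{1/q}$ for large $n$. In the first case take $\beta_k=S_{k\cdot}\hat O^T$. These vectors are $\sqrt2$ apart. By Theorem \ref{thm:main} and $C_0\eta<1$, the rows of $\hat U$ are nonzero. The inequality $\bigl\|x/\|x\|-y/\|y\|\bigr\|\le2\|x-y\|/\|y\|$ then shows that Lemma \ref{lem:km} applies with $\delta=2C_0\eta$.

In the second case take $\beta_k=(Kn_k/n)^{-1/2}S_{k\cdot}\hat O^T$. As $Kn_k/n\le2C_1$, these vectors are at least $C_1^{-1/2}$ apart, and Lemma \ref{lem:km} applies with $\delta=C_0\eta$.
\end{proof}

\section{Proofs of the results in Section \ref{sec:ext}}\label{app:B}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:reg}}]
The replacement preserves the block form of $P$, does not decrease its entries, and leaves $E=A-P$ unchanged. So Assumption \ref{ass:gen} holds whenever the new $B_0$ satisfies Assumption \ref{ass:id}. Appendix \ref{app:A} uses the law of $A$ and the bound $P_{ij}\le1$ only through Assumption \ref{ass:gen}, and thus applies verbatim.
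\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:gen}}]
We use the notation \eqref{eq:G}, and write $W=W_E$ and $\Delta=\Delta_E$. Recall that $\sigma\le1$ and $\eps\le10^{-3}$.

\medskip\noindent\textbf{Step 1: The truncated equation.} Let
\[
\cX=\bigl\{X\in\mathbb R^{n\times K}:\ \|X_{j\cdot}-U_{j\cdot}\|\le w_j/(2K^{1/2})\text{ for all }j\bigr\}.
\]
This set is compact and convex. The projection $\Pi$ onto $\cX$ in Frobenius norm acts row by row and is $1$-Lipschitz. Every $X\in\cX$ has $\|X-U\|_F\le1/2$, so $\|(U^TX)^{-1}\|\le2$ and
\begin{equation}\label{eq:size}
\|X\|\le\tfrac32,\qquad\|N(X)\|\le3,\qquad\|X_{j\cdot}\|\le\tfrac32w_j,\qquad\|N(X)_{j\cdot}\|\le3w_j.
\end{equation}
For $X,Y\in\cX$, the identity $N(X)-N(Y)=(I-N(Y)U^T)(X-Y)(U^TX)^{-1}$ gives
\begin{equation}\label{eq:lip}
\|G_E(X)-G_E(Y)\|_F\le\bigl(8\|W\|/\sigma+\|\Delta\|\bigr)\|X-Y\|_F.
\end{equation}

For any symmetric $H$, the map $X\mapsto\Pi(U+G_H(X))$ is continuous from $\cX$ to itself. By Brouwer's theorem it has a fixed point. Choose one, $X(H)$, for each $H$. Let $E^{(i)}$ be $E$ with its $i$-th row and column set to zero, and from now on put
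\[
X=X(E),\qquad Y^{(i)}=X(E^{(i)}).
\]
These are measurable because $E$ takes finitely many values. The $i$-th rows of $W_{E^{(i)}}$ and $\Delta_{E^{(i)}}$ vanish, so
\begin{equation}\label{eq:row}
Y^{(i)}_{i\cdot}=U_{i\cdot}.
\end{equation}

\medskip\noindent\textbf{Step 2: Concentration.} We claim that, with probability at least $1-6n^{-3}$,
\begin{equation}\label{eq:event}
\|W\|\le5\sigma\eps,\qquad\|\Delta\|\le5\sigma\eps,\qquad
\|G_{E-E^{(i)}}(Y^{(i)})\|_F\le50\eps w_i\quad\text{for all }i.
\end{equation}
We apply Bernstein's inequality, in the form of Lemma \ref{lem:bern}, to $2n+1$ sums. In each of them the diagonal of $E$ supplies the nonrandom term. Let $J_{ij}=e_ie_j^T+e_je_i^T$.

The off-diagonal part of $W$ is $\sum_{i<j}E_{ij}(d_i^\tau d_j^\tau)^{-1/2}J_{ij}$. The expected squares of these terms add up to a diagonal matrix whose $i$-th entry is at most $\sum_jP_{ij}/(d_i^\tau d_j^\tau)\le1/\mu$. So the lemma applies to $W$ with $R=v=1/\mu$. It applies with the same $R$ and $v$ to each scalar $\Delta_{ii}=\sum_jE_{ij}/d_i^\tau$. The resulting bound is $5(\gamma+\gamma^2)\le5\sigma\eps$.

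Now fix $i$ and condition on $E^{(i)}$. This fixes $Y=Y^{(i)}\in\cX$ and does not change the law of the $i$-th row of $E$. By linearity,
\[
G_{E-E^{(i)}}(Y)=\tfrac12E_{ii}G_{J_{ii}}(Y)+\sum_{j\ne i}E_{ij}G_{J_{ij}}(Y).
\]
For every $j$, including $j=i$, \eqref{eq:size} gives
\[
\|G_{J_{ij}}(Y)\|_F
\le\frac{3(w_i+w_j)}{\sigma\sqrt{d_i^\tau d_j^\tau}}+\frac32\Bigl(\frac{w_i}{d_i^\tau}+\frac{w_j}{d_j^\tau}\Bigr)
\le\frac5{\sigma\sqrt\mu}\Bigl(\frac{w_i}{\sqrt{d_i^\tau}}+\frac{w_j}{\sqrt{d_j^\tau}}\Bigr).
\]
Hence, by the definitions of $\kappa$ and $\nu$,
\[
\max_j\|G_{J_{ij}}(Y)\|_F\le R:=\frac{10\kappa w_i}{\sigma\mu},\qquad
\sum_jP_{ij}\|G_{J_{ij}}(Y)\|_F^2\le v:=\frac{100\nu w_i^2}{\sigma^2\mu}.
\]
Regard the terms as vectors in $\mathbb R^{nK}$. The lemma gives the bound $5(\sqrt{v\log n}+R\log n)=50\eps w_i$. The total failure probability is at most $(2n+1)\cdot2n^{-4}\le6n^{-3}$, as claimed. The rest of the proof is deterministic and assumes \eqref{eq:event}.

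\medskip\noindent\textbf{Step 3: The truncation is inactive.} The Lipschitz constant in \eqref{eq:lip} is at most $45\eps\le1/2$. Since $\Pi$ is $1$-Lipschitz,
\begin{align*}
\|X-Y^{(i)}\|_F&\le\|G_E(X)-G_E(Y^{(i)})\|_F+\|G_{E-E^{(i)}}(Y^{(i)})\|_F\\
&\le\tfrac12\|X-Y^{(i)}\|_F+50\eps w_i.
\end{align*}
Together with \eqref{eq:row}, this yields
\begin{equation}\label{eq:key}
\|X_{i\cdot}-U_{i\cdot}\|\le100\eps w_i<w_i/(2K^{1/2})\qquad\text{for all }i.
\end{equation}
Projection onto a ball sends outside points to the boundary. So $\Pi$ has moved no row, and
\begin{equation}\label{eq:fix}
X=U+G_E(X).
\end{equation}

\medskip\noindent\textbf{Step 4: Passing to the eigenvectors.} The matrix $D=\cD(I+\Delta)$ is positive definite. Let $T=(I+\Delta)^{-1/2}$, so that $L=T(\cL+W)T$. Put $V=T^{-1}X$ and $\Lambda=\Sigma U^TX$. Multiplying \eqref{eq:fix} on the right by $\Lambda$ gives
\[
(I+\Delta)X\Lambda=U\Lambda+WX=(\cL+W)X,\qquad\text{that is,}\qquad LV=V\Lambda.
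\]
The matrix $V$ has rank $K$, and $\|\Lambda^{-1}\|\le2/\sigma$. Thus $V$ spans a $K$-dimensional invariant subspace of $L$ on which all eigenvalues have absolute value at least $\sigma/2$. But $L$ differs from the rank-$K$ matrix $T\cL T$ by $\|TWT\|\le10\sigma\eps<\sigma/2$. By Weyl's inequality, $L$ has at most $K$ such eigenvalues. Hence $V$ has the same column space as $Q:=\hat U\hat O$.

We have $\|G_E(X)\|\le22.5\eps$ by \eqref{eq:size} and \eqref{eq:event}, and the diagonal matrix $T^{-1}-I$ has norm at most $5\eps$. So \eqref{eq:size}, \eqref{eq:key} and \eqref{eq:fix} imply
\begin{equation}\label{eq:V}
\|V-U\|\le30\eps,\qquad\|V_{i\cdot}-U_{i\cdot}\|\le108\eps w_i.
\end{equation}
By the choice of $\hat O$, the matrix $M=Q^TU=O_2\Omega O_2^T$ is symmetric with eigenvalues in $[0,1]$. Since $(I-QQ^T)V=0$,
\[
\|Q-U\|^2=2\|I-M\|\le2\|I-M^2\|=2\|(I-QQ^T)U\|^2\le2\|U-V\|^2.
\]
Therefore $\|V-Q\|\le(1+\sqrt2)\,30\eps\le73\eps$. The identity $V-Q=QQ^T(V-Q)$ now gives $\|V_{i\cdot}-Q_{i\cdot}\|\le73\eps\|Q_{i\cdot}\|$. Combining this with \eqref{eq:V}, we obtain
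\[
\|Q_{i\cdot}-U_{i\cdot}\|\le108\eps w_i+73\eps\bigl(w_i+\|Q_{i\cdot}-U_{i\cdot}\|\bigr).
\]
As $181/(1-73\eps)\le200$, the theorem follows.
\end{proof}

\section{A technical lemma}\label{app:C}

The following is the matrix Bernstein inequality, evaluated at the level used above.

\begin{lem}\label{lem:bern}
Let $n\ge3$. Let $Z_1,\dots,Z_m$ be independent mean-zero $p_1\times p_2$ random matrices, where $p_1+p_2\le2n^2$, and let $Z_0$ be a nonrandom matrix of the same size. Suppose that $\|Z_k\|\le R$ for all $k\ge0$, and that
\[
\Bigl\|\sum_{k\ge1}\mathbb EZ_kZ_k^T\Bigr\|\le v,\qquad\Bigl\|\sum_{k\ge1}\mathbb EZ_k^TZ_k\Bigr\|\le v.
\]
(Both conditions hold if $\sum_{k\ge1}\mathbb E\|Z_k\|^2\le v$.) Then, with probability at least $1-2n^{-4}$,
\[
\Bigl\|\sum_{k\ge0}Z_k\Bigr\|\le5\bigl(\sqrt{v\log n}+R\log n\bigr).
\]
\end{lem}

\begin{proof}
Theorem 1.6 of \citet{T12} states that, for all $t\ge0$,
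\[
\mathbb P\Bigl(\Bigl\|\sum_{k\ge1}Z_k\Bigr\|\ge t\Bigr)\le(p_1+p_2)\exp\Bigl(-\frac{t^2/2}{v+Rt/3}\Bigr).
\]
For $t=4(\sqrt{v\log n}+R\log n)$ we have $t^2/2\ge(8v+2Rt)\log n\ge6(v+Rt/3)\log n$. The probability is then at most $2n^{-4}$. Finally, $\|Z_0\|\le R\log n$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Abbe et~al.(2020)]{AFWZ20}
Abbe, E., Fan, J., Wang, K., Zhong, Y., 2020. Entrywise eigenvector analysis of random matrices with low expected rank. \emph{Annals of Statistics} 48, 1452--1474.

\bibitem[Bhardwaj and Vu(2023)]{BV23}
Bhardwaj, A., Vu, V., 2023. Matrix perturbation: Davis--Kahan in the infinity norm. arXiv:2304.00328.

\bibitem[Chen et~al.(2022)]{CGZ22}
Chen, P., Gao, C., Zhang, A.Y., 2022. Partial recovery for top-$k$ ranking: optimality of MLE and suboptimality of the spectral method. \emph{Annals of Statistics} 50, 1618--1652. arXiv:2006.16485.

\bibitem[Chen et~al.(2021)]{CCFM21}
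Chen, Y., Chi, Y., Fan, J., Ma, C., 2021. Spectral methods for data science: a statistical perspective. \emph{Foundations and Trends in Machine Learning} 14, 566--806.

\bibitem[Damle and Sun(2020)]{DS20}
Damle, A., Sun, Y., 2020. Uniform bounds for invariant subspace perturbations. \emph{SIAM Journal on Matrix Analysis and Applications} 41, 1208--1236.

\bibitem[Deng et~al.(2021)]{DLS21}
Deng, S., Ling, S., Strohmer, T., 2021. Strong consistency, graph Laplacians, and the stochastic block model. \emph{Journal of Machine Learning Research} 22(117), 1--44.

\bibitem[Eldridge et~al.(2018)]{EBW18}
Eldridge, J., Belkin, M., Wang, Y., 2018. Unperturbed: spectral analysis beyond Davis--Kahan. In: \emph{Algorithmic Learning Theory}. arXiv:1706.06516.

\bibitem[Holland et~al.(1983)]{HLL83}
Holland, P.W., Laskey, K.B., Leinhardt, S., 1983. Stochastic blockmodels: first steps. \emph{Social Networks} 5, 109--137.

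\bibitem[Joseph and Yu(2016)]{JY16}
Joseph, A., Yu, B., 2016. Impact of regularization on spectral clustering. \emph{Annals of Statistics} 44, 1765--1791.

\bibitem[Ke and Wang(2022)]{KW22}
Ke, Z.T., Wang, J., 2022. Optimal network membership estimation under severe degree heterogeneity. arXiv:2204.12087.

\bibitem[Liu et~al.(2026)]{LWW26}
Liu, F., Wang, K., Wang, W., 2026. Geometric bias in eigenspace perturbation under random heterogeneous noise. arXiv:2606.11263.

\bibitem[Lyzinski et~al.(2014)]{LSTAP14}
Lyzinski, V., Sussman, D.L., Tang, M., Athreya, A., Priebe, C.E., 2014. Perfect clustering for stochastic blockmodel graphs via adjacency spectral embedding. \emph{Electronic Journal of Statistics} 8, 2905--2922.

\bibitem[Qin and Rohe(2013)]{QR13}
Qin, T., Rohe, K., 2013. Regularized spectral clustering under the degree-corrected stochastic blockmodel. In: \emph{Advances in Neural Information Processing Systems} 26.

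\bibitem[Rohe et~al.(2011)]{RCY11}
Rohe, K., Chatterjee, S., Yu, B., 2011. Spectral clustering and the high-dimensional stochastic blockmodel. \emph{Annals of Statistics} 39, 1878--1915.

\bibitem[Stewart(1973)]{S73}
Stewart, G.W., 1973. Error and perturbation bounds for subspaces associated with certain eigenvalue problems. \emph{SIAM Review} 15, 727--764.

\bibitem[Su, Wang and Zhang(2020)]{SWZ}
Su, L., Wang, W., Zhang, Y., 2020. Strong consistency of spectral clustering for stochastic block models. \emph{IEEE Transactions on Information Theory} 66, 324--338. arXiv:1710.06191.

\bibitem[Tropp(2012)]{T12}
Tropp, J.A., 2012. User-friendly tail bounds for sums of random matrices. \emph{Foundations of Computational Mathematics} 12, 389--434.

\bibitem[Zhong and Boumal(2018)]{ZB18}
Zhong, Y., Boumal, N., 2018. Near-optimal bounds for phase synchronization. \emph{SIAM Journal on Optimization} 28, 989--1016.

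\end{thebibliography}

\end{document}
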